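# Curve and manifold estimation under a fixed noise of unknown convex shape

Claude

*Autonomous unpublished manuscript*

We observe $X_i=Y_i+\xi_i$, $i=1,\dots,n$, where the $Y_i$ lie on an unknown curve or manifold $M\subset\mathbb R^d$ with positive reach. The noise does not shrink with $n$, need not be symmetric, and may depend on $Y_i$. It takes its values in an unknown strongly convex body whose radii of curvature are below the reach, and, all along $M$, it puts polynomial mass near every boundary point of this body. We prove that $M$ is identifiable up to translation if it is an arc with separated endpoints or a closed manifold of codimension at least 2, and that identifiability fails for closed hypersurfaces. One estimator is consistent in both identifiable cases. Its Hausdorff error is polynomially small for arcs, for closed manifolds of dimension less than $d/2$, and for closed $C^3$ manifolds of codimension at least 2. For arcs bounded away from straight segments, the rate is minimax up to a logarithm.

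**Keywords** – Curve estimation, manifold estimation, unknown noise, identifiability, reach, Minkowski sum.

**2020 Mathematics Subject Classification:** 62G05, 62R30, 52A20

## 1 Introduction

### 1.1 A first look at the results

Delattre and Fischer (2024) estimate the image of a curve $g$ with positive reach from observations $g(U_i)+\xi_i$, where the noise is unknown and may depend on $U_i$. Their error bound tends to 0 only if the noise does. We ask whether the curve can be recovered when the noise keeps a fixed size.

More generally, let

$$X_i=Y_i+\xi_i,\qquad Y_i\in M,\quad \xi_i\in K,\qquad i=1,\dots,n, \tag{1.1}$$

where $M$ is an arc or a closed manifold with reach at least $r$. Some structure is needed, since an arbitrary dependent noise can move $M$ onto any nearby manifold. We assume that the convex hull $K$ of the possible errors is the same all along $M$, that its radii of curvature are at most $\rho<r$, and that its caps of depth $t$ receive mass at least of order $t^\alpha$. The body $K$ is unknown. Inside $K$, the law of the noise is otherwise free to vary with the position and with $i$.

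The data reveal the sum $M+K$. The problem is to decide whether this sum determines both terms, up to the translation that can always be moved from one to the other. The answer depends on the codimension.

- Arcs with endpoints at least $2r$ apart are identifiable in every dimension $d\ge2$.
- Every closed manifold of codimension at least 2 is identifiable. No genericity is required, and no smoothness beyond positive reach.
- Closed hypersurfaces are not identifiable, unless more is known about $K$. Knowing that $K$ is centrally symmetric is enough.

For instance, a circle cannot be recovered in $\mathbb R^2$, but it can be recovered in $\mathbb R^3$.

We also construct an estimator that uses neither the dimension nor the topology of $M$. For an arc that is not straight, its error is $O((\log n/n)^{1/(\alpha+1)})$. For a closed manifold of codimension at least 2, it is consistent, with a polynomial rate if $M$ is $C^3$ or has dimension less than $d/2$. We do not claim that these last rates are optimal, and we do not address computation.

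Here is the idea. If $M+K=M'+K'$, then $M'$ is obtained by moving each point of $M$ by a vector $v(u)$ that depends only on a normal direction $u$ at that point. In codimension at least 2, a normal can be turned continuously from $u$ to $-u$. Where $M$ touches a supporting hyperplane at a single point, integration along this half-turn shows that $v$ is constant on the normal space. The normal spaces of neighboring points nearly intersect, and this forces $v$ to be constant everywhere.

### 1.2 Related work

The bounds of Aamari and Levrard (2019), Puchkin and Spokoiny (2022) and Delattre and Fischer (2024) allow unknown noise, but contain a term that vanishes only with the noise level. The moment conditions of the last paper are much weaker than our condition on $K$. The extra structure is what makes consistency at a fixed level possible.

At a fixed noise level, polynomial rates are known when the noise is round. Genovese et al. (2012a) recover a planar curve as the medial axis of the support, for radially symmetric noise on a disc. Genovese et al. (2012b) treat uniform noise on normal balls, and Aizenbud and Sober (2021) treat uniform sampling in a tubular neighborhood. In these models the manifold lies in the middle of the support. This is no longer true when $K$ is asymmetric. For Gaussian noise, see Genovese et al. (2012c), where rates are logarithmic, and Fefferman et al. (2023).

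The closest results for unknown noise are those of Capitao-Miniconi et al. (2023), which build on Gassiat et al. (2022). There, the noise may be large and unbounded, but it must be independent of the signal and split into two independent blocks of coordinates. The rates are logarithmic. Sarkar and Baichoo (2026) recover the straight arms of a junction under an unknown blur. To our knowledge, there was no consistency result for nonparametric curves under a fixed noise that is asymmetric, of unknown shape, and dependent on the signal.

Several of our tools have a history. The cap condition is adapted from convex hull estimation (Brunel, 2019). The use of a sharp feature to reveal an unknown dilation appears in blind tip reconstruction for probe microscopy (Villarrubia, 1994). Lemma 3.1 is a standard consequence of weak and strong convexity (Vial, 1983). Differences of support functions are the hedgehogs of Langevin et al. (1988), and our counterexample uses bodies of constant width (see Schneider, 2014). Lemma 3.5 uses the parametrization of Minty (1962), and Lemma 3.7 is in the spirit of the study of rulings by Hartman and Nirenberg (1959).

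### 1.3 Organization of the paper

Section 2 introduces the geometric classes and the model. Section 3 states the results, compares two nearby Minkowski sums, and deduces the statistical statements from this comparison.

## 2 Notation and the model

### 2.1 Notation and first definitions

Let $d\ge2$. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $B(x,s)$ for an open ball and $\lambda$ for Lebesgue measure. For a compact set $A$, let $d(x,A)$ be the distance from $x$ to $A$, and put

$$A\oplus s=\{x: d(x,A)\le s\},\qquad h_A(p)=\max_{a\in A}\langle a,p\rangle .$$

The Hausdorff distance satisfies

$$d_H(A,A')=\sup_x|d(x,A)-d(x,A')|\ \ge\ \sup_{\mathbb S}|h_A-h_{A'}|,$$

with equality for convex sets. The reach of $A$ is the supremum of the $s$ such that each point of $A\oplus s$ has a unique nearest point in $A$.

Fix $0<\rho<r$ and $D>0$. Let $\mathcal M$ be the class of compact connected sets, with reach at least $r$ and diameter at most $D$, of one of two types:

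- a *closed manifold*, that is, a $C^{1,1}$ submanifold without boundary of dimension $k\in\{1,\dots,d-1\}$;
- an *arc*, that is, the image of an injective unit-speed $C^{1,1}$ curve whose endpoints are at least $2r$ apart. In this case $k=1$.

For $x\in M\in\mathcal M$, let $T_x$ be the tangent space, $N_x=T_x^\perp$, and $\Pi_x$ the orthogonal projection onto $T_x$. We set $\operatorname{Nor}(x)=N_x\cap\mathbb S$, except at an endpoint. There, $\operatorname{Nor}(x)$ is the hemisphere $\{u\in\mathbb S:\langle u,e\rangle\le0\}$, where $e$ is the inward unit tangent. A unit vector $u$ belongs to $\operatorname{Nor}(x)$ if $x$ maximizes $\langle\cdot,u\rangle$ on $M$, or if $x$ is a nearest point of $M$ to $x+tu$ for some $t>0$.

We use two standard facts. For $x,y\in M$ and $u\in\operatorname{Nor}(x)$,

$$\langle y-x,u\rangle\le\frac{|y-x|^2}{2r}, \tag{2.1}$$

$$\|\Pi_x-\Pi_y\|\le\frac{|x-y|}{r}+C|x-y|^2, \tag{2.2}$$

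where $C$ depends only on $r$. The first is in Federer (1959, Theorem 4.8). It bounds the second fundamental form by $1/r$ almost everywhere, so $x\mapsto\Pi_x$ is $1/r$-Lipschitz for the intrinsic distance. This distance is at most $2r\arcsin(|x-y|/2r)$ when $|x-y|<2r$ (Boissonnat et al., 2019, Theorem 1), which gives (2.2).

Let $\mathcal K$ be the class of compact convex sets $K$ with the following two properties. First, for each $u\in\mathbb S$, there is a point $z_K(u)\in K$ such that

$$\langle z-z_K(u),u\rangle\le-\frac{|z-z_K(u)|^2}{2\rho},\qquad z\in K. \tag{2.3}$$

Second,

$$\int_{\mathbb S}h_K(u)\,u\,du=0. \tag{2.4}$$

Condition (2.3) says that $K$ lies in a ball of radius $\rho$ touching it at $z_K(u)$ with outer normal $u$. It implies $z_K=\nabla h_K$. It allows corners, and by Blaschke's rolling theorem it holds for smooth bodies with radii of curvature at most $\rho$. Condition (2.4) places the Steiner point of $K$ at the origin, and only serves to fix the translation.

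### 2.2 Description of the model

Let $M\in\mathcal M$, $K\in\mathcal K$, $c>0$ and $\alpha\ge(d-1)/2$. In (1.1), the pairs $(Y_i,\xi_i)$ are independent and take their values in $M\times K$. For all $i$, $x\in M$, $u\in\mathbb S$ and $s,t\in(0,1]$, we assume that

$$P\big(|Y_i-x|\le s,\ \langle\xi_i,u\rangle\ge h_K(u)-t\big)\ge c\,s^kt^\alpha. \tag{2.5}$$

For example, suppose that $Y_i$ has a density bounded below on $M$, and that the conditional density of $\xi_i$ given $Y_i$ is bounded below on a smooth body $K$. Then (2.5) holds with $\alpha=(d+1)/2$.

Some strict convexity of $K$ is needed. If $M$ is a segment and $K$ has a parallel segment as a summand, length can be transferred from one to the other.

Below, $C$ and the constants in $O(\cdot)$ depend only on $d,r,\rho,D,c,\alpha$, unless stated otherwise.

## 3 Identifiability and convergent estimation

### 3.1 Main results and definition of the estimator

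**Theorem 3.1.** *In the model of Section 2.2, the support of $X_i$ is $M+K$. Moreover:*

1. *Let $M$ be an arc or a closed manifold of dimension $k\le d-2$. If $(M',K')\in\mathcal M\times\mathcal K$ and $M'+K'=M+K$, then $M'=M$ and $K'=K$.*
2. *Let $M$ be any closed hypersurface in $\mathcal M$ with reach larger than $r$ and diameter less than $D$. There exist $K,K'\in\mathcal K$ and a hypersurface $M'\in\mathcal M$, which is not a translate of $M$, with the following property. For some $c>0$, a model on $(M,K)$ and a model on $(M',K')$ give the observations the same law.*

To define the estimator, set $\tau=(r-\rho)/4$ and

$$\Delta_n(M',K')=d_H\big((M'+K')\oplus\tau,\ \{X_1,\dots,X_n\}\oplus\tau\big).$$

Let $(\hat M,\hat K)\in\mathcal M\times\mathcal K$ satisfy

$$\Delta_n(\hat M,\hat K)\le\inf_{\mathcal M\times\mathcal K}\Delta_n+\frac1n. \tag{3.1}$$

A measurable choice is obtained from a countable dense family. Only $r$, $\rho$ and $D$ are used.

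The rates are expressed through

$$\delta_n=\Big(\frac{\log n}{n}\Big)^{1/(\alpha+m)},\qquad m=\begin{cases}1&\text{for an arc,}\\ k/2&\text{for a closed manifold.}\end{cases}$$

The bending of an arc is $\theta(M)=\max_{x,y\in M}\|\Pi_x-\Pi_y\|\in[0,1]$. It vanishes only for segments.

We call a closed manifold *$L$-smooth* if, for each $x\in M$, there is a $C^3$ map $f$ from the ball of radius $1/L$ of $T_x$ to $N_x$ such that:

- $f(0)=0$, $Df(0)=0$, and the second and third derivatives of $f$ are bounded by $L$;
- the graph $\{x+t+f(t)\}$ is contained in $M$ and contains $M\cap B(x,1/L)$.

Every closed $C^3$ manifold is $L$-smooth for some $L$.

**Theorem 3.2.** *In the model of Section 2.2, let $R_n=d_H(\hat M,M)+d_H(\hat K,K)$. If $M$ is an arc or a closed manifold with $k\le d-2$, then $R_n\to0$ almost surely. For $n\ge C$, each of the following bounds holds with probability at least $1-n^{-2}$.*

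*(a) If $M$ is an arc, then*

$$R_n\le \frac{C\,\delta_n}{\theta(M)+\sqrt{\delta_n}}.$$

*(b) If $M$ is closed and $2k<d$, then $R_n\le C\delta_n^{1/9}$.*

*(c) If $M$ is closed and $L$-smooth with $k\le d-2$, then $R_n\le C\delta_n^{1/33}$. Here the constants also depend on $L$.*

*(d) If $M$ is closed, of any dimension, $K=-K$, and (3.1) is restricted to symmetric bodies, then $R_n\le C\delta_n$.*

The next result shows that (a), for $\theta(M)$ bounded below, and (d) are minimax up to the logarithm.

**Proposition 3.1.** *Let $D\ge5r$ and let $c$ be small enough. Consider either the arcs with $\theta(M)=1$, or the closed manifolds of a given dimension $k$. For $n\ge C$ and every estimator $\tilde M$, there is a model of this type, with $K$ a ball, under which*

$$P\big(d_H(\tilde M,M)\ge C^{-1}n^{-1/(\alpha+m)}\big)\ge\tfrac14 .$$

The radius of this ball decreases with $n$. The proposition thus concerns the worst case over $\mathcal K$, and does not exclude faster rates for one fixed body.

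### 3.2 Comparison of two Minkowski sums

Sections 3.2 to 3.4 are deterministic. We consider two pairs $(M,K)$ and $(M',K')$ in $\mathcal M\times\mathcal K$, with sums $S$ and $S'$, such that

$$d_H(S\oplus\tau,S'\oplus\tau)\le\delta. \tag{3.2}$$

Here $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant. We write

$$\eta=\sqrt\delta,\qquad \mathcal E=d_H(M,M')+d_H(K,K'),\qquad b=h_K-h_{K'},\qquad v=\nabla b.$$

The map $v$ is positively homogeneous of degree 0, it equals $z_K-z_{K'}$ on $\mathbb S$, and $b(p)=\langle v(p),p\rangle$. By (3.2),

$$|h_{M'}(p)-h_M(p)-b(p)|\le\delta|p|. \tag{3.3}$$

Adding two instances of (2.3) gives

$$|z_K(u)-z_K(w)|^2\le\rho\,\langle z_K(u)-z_K(w),u-w\rangle,\qquad u,w\in\mathbb S.$$

So $z_K(u)-z_K(w)$ lies in the ball whose diameter is the segment $[0,\rho(u-w)]$. The same is true for $K'$. Hence $z_K$, $z_{K'}$ and $v$ are all $\rho$-Lipschitz on $\mathbb S$. In particular,

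$$|b(p+q)-\langle v(p),p+q\rangle|\le C|q|^2/|p|\qquad\text{for } |q|\le|p|/2. \tag{3.4}$$

**Lemma 3.1.** *If $x\in M$, $u\in\operatorname{Nor}(x)$ and $0\le t\le r-\rho$, then $x+z_K(u)+tu$ is at distance $t$ from $S$. Conversely, every point at distance $t>0$ from $S$ has this form.*

*Proof.* Let $y\in M$ and $z\in K$, and put $p=y-x$, $q=z-z_K(u)$. By Cauchy–Schwarz, $|p|^2/r\le|p+q|^2/(r-\rho)+|q|^2/\rho$. With (2.1) and (2.3), this gives

$$\langle p+q,u\rangle\le\frac{|p+q|^2}{2(r-\rho)}.$$

Hence $|p+q-tu|\ge t$, with equality for $p=q=0$.

Conversely, let $x+z$ be a nearest point of $S$ to $w=x+z+tu$. Then $x$ is a nearest point of $M$ to $w-z$, so $u\in\operatorname{Nor}(x)$. Also $z$ is the nearest point of $K$ to $w-x$, so $z=z_K(u)$. □

**Lemma 3.2.** *For each $x\in M$ and $u\in\operatorname{Nor}(x)$, there are $x'\in M'$ and $u'\in\operatorname{Nor}(x')$ such that*

$$|u'-u|\le C\eta,\qquad |x'-x-v(u)|\le C\eta,\qquad |\langle x'-x-v(u),u\rangle|\le C\delta .$$

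*The same holds with the two pairs exchanged and $v$ replaced by $-v$.*

We call $(x',u')$ a *partner* of $(x,u)$.

*Proof.* Let $w=x+z_K(u)+2\tau u$ and $t=d(w,S')$. Since $d(\cdot,S\oplus\tau)=(d(\cdot,S)-\tau)_+$, Lemma 3.1 and (3.2) give

$$|t-2\tau|\le\delta,\qquad d(w+2\tau u,S')\ge4\tau-\delta.$$

By Lemma 3.1, we can write $w=x'+z_{K'}(u')+tu'$. Then

$$(4\tau-\delta)^2\le|tu'+2\tau u|^2=(t+2\tau)^2-2\tau t\,|u-u'|^2,$$

so $|u-u'|\le C\eta$. Finally,

$$x'-x-v(u)=\big(z_{K'}(u)-z_{K'}(u')\big)+\big(2\tau u-tu'\big).$$

Both terms are $O(\eta)$. The scalar product of the first with $u$ lies in $[0,\rho|u-u'|^2]$. That of the second equals $2\tau-t+t|u-u'|^2/2$. Both are $O(\delta)$. □

**Lemma 3.3.** *If $d_H(M+a,M')\le\omega$ for some $a\in\mathbb R^d$, then $\mathcal E\le C(\omega+\delta)$. In particular,*

$$\mathcal E\le C(\operatorname{osc}v+\eta),\qquad\text{where }\ \operatorname{osc}v=\max_{u,w\in\mathbb S}|v(u)-v(w)|.$$

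*Proof.* By (3.3), $|b(u)-\langle a,u\rangle|\le\omega+\delta$ on $\mathbb S$. Multiplying by $u$, integrating and using (2.4), we get $|a|\le C(\omega+\delta)$. This bounds both $d_H(M,M')$ and $d_H(K,K')=\sup_{\mathbb S}|b|$. For the last statement, let $a$ be any value of $v$ and apply Lemma 3.2 in both directions. □

### 3.3 The case of arcs

**Proposition 3.2.** *If $M$ is an arc, then $M'$ is an arc and $\mathcal E\le C\delta/(\theta(M)+\eta)$.*

*Proof.* Let $x_0,x_1$ be the endpoints of $M$. Fix $j\in\{0,1\}$ and consider the hemisphere $H=\operatorname{Nor}(x_j)$.

1\. We first show that $v$ is almost constant on $H$. Let $u\in H$, and let $(x',u')$ be a partner of $(x_j,u)$. Suppose that $x'$ is not an endpoint. Then $|\Pi_{x'}u|\le C\eta$. Choose a unit vector $e\in T_{x'}$, with its sign such that $e\in H$. For $\beta\ge\eta$, put

$$w=\frac{u+\beta e}{|u+\beta e|}=u+\beta e+O(\beta^2)\in H.$$

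A partner $(y',w')$ of $(x_j,w)$ satisfies $|y'-x'|\le\rho\beta+C(\eta+\beta^2)$, because $v$ is $\rho$-Lipschitz. By (2.2),

$$|\Pi_{y'}w'|\ge(1-\rho/r)\beta-C(\eta+\beta^2).$$

This is positive if $\beta$ is a large constant multiple of $\eta$ and $\delta_0$ is small. So $y'$ is an endpoint.

In all cases, $M'$ is an arc and $x_j+v(u)$ is within $C\eta$ of one of its endpoints. As $H$ is connected and the endpoints are at least $2r$ apart, this endpoint $x_j'$ does not depend on $u$. Put $a_j=x_j'-x_j$. Then

$$v(u)=a_j+O(\eta),\qquad b(u)=\langle a_j,u\rangle+O(\delta),\qquad u\in H. \tag{3.5}$$

For the second estimate, Lemma 3.2 gives $b(u)=\langle x'-x_j,u\rangle+O(\delta)$. Either $x'=x_j'$, or both $u'$ and $-u'$ are normal at $x'$, and (2.1) yields $\langle x'-x_j',u\rangle=O(\delta)$.

2\. At each point of $M$ or $M'$, the normal space meets $H$. Lemma 3.2 and (3.5) therefore give

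$$d_H(M+a_j,M')\le C\eta .$$

Hence $|a_0-a_1|\le C\eta$, and $x_0'\ne x_1'$.

3\. We claim that, for $x\in M$ and $y\in M'$ with $y-x-a_j=O(\eta)$,

$$\|\Pi_x-\Pi_y\|\le C\eta,\qquad |(I-\Pi_x)(y-x-a_j)|\le C\delta. \tag{3.6}$$

Let $u\in N_x\cap H$, and let $(x',u')$ be a partner of $(x,u)$. If the distance from $x+a_j$ to both endpoints of $M'$ exceeds a large multiple of $\eta$, then $x'$ is not an endpoint, so $|\Pi_yu|\le C\eta$. Every unit vector of $N_x$ lies in $H$ up to sign, so the first bound holds for such $x$. Any other point of $M$ is within $C\eta$ of such a point, and (2.2) extends the bound.

Next, $\langle x'-x-a_j,u\rangle=O(\delta)$ by Lemma 3.2 and (3.5). The vector $x'-y$ is $O(\eta)$, and its component in $N_y$ is $O(\delta)$ by (2.1). As $|\Pi_yu|\le C\eta$, we obtain $\langle x'-y,u\rangle=O(\delta)$. This proves (3.6).

Subtracting the cases $j=0$ and $j=1$ shows that $a_0-a_1$ is within $C\delta$ of every tangent line $T_x$. Thus $\theta(M)|a_0-a_1|\le C\delta$. Together with Step 2, this gives

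$$|a_0-a_1|\le\frac{C\delta}{\theta(M)+\eta}. \tag{3.7}$$

4\. Let $e_j,e_j'$ be the inward unit tangents at $x_j,x_j'$. By (3.6), $e_j'=\pm e_j+O(\eta)$. In a partner of $(x_j,-e_j)$, the normal is almost tangent to $M'$, so the base point is $x_j'$. It follows that the sign is $+$.

Let $x\in M$, let $y$ be a nearest point of $M'$ to $x+a_0$, and put $w=x+a_0-y=O(\eta)$. If $y$ is not an endpoint, then $\Pi_yw=0$. If $y=x_j'$, then $|x-x_j|\le C\eta$, so that

$$0\ge\langle w,e_j'\rangle=\langle x-x_j,e_j'\rangle+\langle a_0-a_j,e_j'\rangle\ge-|a_0-a_1|.$$

In both cases, (3.6) gives $|w|\le|a_0-a_1|+C\delta$. The same argument applies with the two arcs exchanged. We conclude by (3.7) and Lemma 3.3. □

### 3.4 The case of closed manifolds

Now let $M$ be closed. By Proposition 3.2 with the pairs exchanged, $M'$ is closed too. The first lemma says that $K$ and $K'$ have almost the same width in every direction.

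**Lemma 3.4.** *We have $|b(p)+b(-p)|\le C\delta|p|$ for all $p$. If $K$ and $K'$ are symmetric, then $\mathcal E\le C\delta$.*

*Proof.* Let $u\in\mathbb S$, and let $x$ maximize $\langle\cdot,u\rangle$ on $M$. Then $-u\in\operatorname{Nor}(x)$, and a partner of $(x,-u)$ gives

$$h_{M'}(u)\ge h_M(u)-b(-u)-C\delta.$$

By (3.3), $b(u)+b(-u)\ge-C\delta$. Exchanging the pairs gives the opposite inequality.

In the symmetric case $b$ is even, so $|b|\le C\delta$ on $\mathbb S$. Then (3.4) with $|q|=\eta$ yields $|v|\le C\eta$, and $d_H(M,M')\le C\eta$ by Lemma 3.2. Let $y\in M'\setminus M$, let $x$ be its nearest point in $M$, and put $u=(y-x)/|y-x|$. For a partner $(x',u')$ of $(x,u)$, we get from (2.1)

$$|y-x|=\langle y-x',u'\rangle+\langle y-x',u-u'\rangle+\langle x'-x,u\rangle\le C\delta.$$

The same holds with $M$ and $M'$ exchanged. □

For $\kappa>0$, let $G_\kappa$ be the closed set of vectors $p\in\mathbb R^d$ for which there is a point $x(p)\in M$ with

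$$\langle y-x(p),p\rangle\le-\kappa|y-x(p)|^2,\qquad y\in M. \tag{3.8}$$

This point is unique, and $p\in N_{x(p)}$. Moreover, (3.8) shows that any maximizer $y$ of $\langle\cdot,p'\rangle$ on $M$ satisfies

$$|y-x(p)|\le|p'-p|/\kappa. \tag{3.9}$$

**Lemma 3.5.** *Every point of $\mathbb R^d$ is within $2\kappa D$ of $G_\kappa$, and $\lambda(B(a,s)\setminus G_\kappa)\le C\kappa s^{d-1}$ for all $a$ and $s$. In particular, $G=\bigcup_{\kappa>0}G_\kappa$ has full measure.*

*Proof.* We may assume that $0\in M$. Define $\Phi(p)=p-2\kappa x(p)$ on $G_\kappa$, so that $|\Phi(p)-p|\le2\kappa D$. By (3.8),

$$\langle p-p',x(p)-x(p')\rangle\ge2\kappa|x(p)-x(p')|^2,$$

so $\Phi$ is 1-Lipschitz. It is also onto: if $x$ maximizes $\langle y,z\rangle+\kappa|y|^2$ over $y\in M$, then $p=z+2\kappa x$ satisfies (3.8) and $\Phi(p)=z$.

Thus $\Phi(G_\kappa\cap B(a,s))$ contains $B(a,s-2\kappa D)$ when $s>2\kappa D$. A 1-Lipschitz map does not increase Lebesgue measure, and the bound follows. □

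The next lemma is the central step. Put $\chi=\eta\log(1/\eta)$.

**Lemma 3.6.** *Assume that $k\le d-2$. Let $\kappa\le1$, $u\in G_\kappa\cap\mathbb S$ and $x=x(u)$. Then*

$$|v(p)-v(u)|\le C(\chi/\kappa)^{1/3},\qquad p\in N_x\setminus\{0\}.$$

*Proof.* Since $\dim N_x\ge2$, there are unit vectors $w\in N_x$ orthogonal to $u$. Fix one, and set

$$u_s=\frac{w+su}{\sqrt{1+s^2}},\qquad a(s)=v(u_s)-v(u),\qquad s\in\mathbb R.$$

1\. We bound $-\langle a(s),u\rangle$ from below. For $|q|\le1/2$, (3.8) gives $h_M(u+q)\le\langle x,u+q\rangle+|q|^2/4\kappa$. With (3.3) and (3.4), it follows that

$$h_{M'}(u+q)\le\langle x+v(u),u+q\rangle+C|q|^2/\kappa+C\delta .$$

A partner of $(x,u_s)$ provides a point $x+v(u_s)+e\in M'$ with $|e|\le C\eta$ and $|\langle e,u_s\rangle|\le C\delta$. Therefore

$$\langle a(s)+e,u+q\rangle\le C|q|^2/\kappa+C\delta.$$

The component of $u$ orthogonal to $u_s$ has norm $(1+s^2)^{-1/2}$, so $|\langle e,u\rangle|\le C\delta+C\eta/(1+|s|)$. Also $|\langle e,q\rangle|\le C\delta+|q|^2$. Taking for $q$ a small constant multiple of $\kappa a(s)$, we obtain

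$$\frac{\kappa}{C}|a(s)|^2\le-\langle a(s),u\rangle+C\delta+\frac{C\eta}{1+|s|}. \tag{3.10}$$

2\. The same quantity has almost zero integral. Indeed, $-\langle a(s),u\rangle=b(u)-\frac{d}{ds}b(w+su)$. For $T\ge2$, Lemma 3.4 and (3.4) give

$$\begin{aligned}-\int_{-T}^T\langle a(s),u\rangle\,ds&=2b(Tu)-b(Tu+w)+b(w-Tu)\\&\le2b(Tu)-b(Tu+w)-b(Tu-w)+CT\delta\\&\le C/T+CT\delta .\end{aligned}$$

3\. Integrating (3.10) with $T=1/\eta$, we find $\int_{-T}^T|a(s)|^2ds\le C\chi/\kappa$. The map $a$ is $\rho$-Lipschitz and bounded by $2\rho$, so $|a(s)|^3\le C\chi/\kappa$ for $|s|\le T$. Every unit vector of $N_x$ is within $C\eta$ of some $u_s$ with $|s|\le T$, for a suitable $w$. This completes the proof. □

To pass from one normal space to another, we write $M$ near $x$ as a graph $y(t)=x+t+f(t)$, $t\in T_x$. The normal vectors at $y(t)$ are

$$\nu_t(q)=q-Df(t)^\top q,\qquad q\in N_x.$$

If $Df$ is differentiable at 0, put $A_q=-D^2\langle q,f\rangle(0)$. This is a symmetric operator on $T_x$, linear in $q$, and $\nu_t(q)=q+A_qt+o(|t||q|)$.

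Suppose also that $k\le d-2$ and $x=x(p)$ with $p\in G_\kappa$. Then $A_p\ge2\kappa I$ by (3.8). Choose $w\in N_x$ not collinear with $p$, and diagonalize $A_w$ relative to $A_p$. This gives a basis $e_1,\dots,e_k$ of $T_x$, made of unit vectors that are orthogonal for $A_p$, such that $A_we_j=\mu_jA_pe_j$. Normalizing the nonzero vectors $w-\mu_jp$, we obtain

$$q_j\in N_x\cap\mathbb S\quad\text{with}\quad A_{q_j}e_j=0,\qquad j=1,\dots,k. \tag{3.11}$$

**Lemma 3.7.** *Let $M$ be closed with $k\le d-2$. Let $V$ be a Lipschitz map on $\mathbb S$, extended to be positively homogeneous of degree 0. If $V$ is constant on $N_{x(p)}\setminus\{0\}$ for every $p\in G$, then $V$ is constant.*

*Proof.* By Rademacher's theorem, $M$ is twice differentiable outside a null subset of $M$. The union of the normal spaces over this subset is Lebesgue null, because $(t,q)\mapsto\nu_t(q)$ is locally Lipschitz between spaces of dimension $d$. So almost every $p$ belongs to $G$, is a point of differentiability of $V$, and is such that $M$ is twice differentiable at $x=x(p)$. It is enough to prove that $DV(p)=0$ for such $p$.

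By assumption, $DV(p)$ vanishes on $N_x$. Fix $j$. As $G$ is dense, we can choose $p_\varepsilon\in G$ with

$$p_\varepsilon=p+\varepsilon A_pe_j+o(\varepsilon),\qquad\varepsilon\to0.$$

By (3.9), $x(p_\varepsilon)=y(t_\varepsilon)$ with $t_\varepsilon=O(\varepsilon)$. Since $p_\varepsilon$ is normal at this point, its component in $T_x$ is $A_pt_\varepsilon+o(\varepsilon)$. Hence $t_\varepsilon=\varepsilon e_j+o(\varepsilon)$, and (3.11) gives $\nu_{t_\varepsilon}(q_j)=q_j+o(\varepsilon)$. Using the assumption at $x(p_\varepsilon)$ and at $x$, we get

$$V(p_\varepsilon)-V(p)=V(\nu_{t_\varepsilon}(q_j))-V(q_j)=o(\varepsilon).$$

Thus $DV(p)$ also vanishes on the vectors $A_pe_j$, which span $T_x$. □

**Proposition 3.3.** *Let $M$ be closed with $k\le d-2$.*

1. *For fixed $M$, $\mathcal E\to0$ as $\delta\to0$, uniformly in $K$, $M'$ and $K'$.*
2. *If $2k<d$, then $\mathcal E\le C\delta^{1/9}$.*
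3. *If $M$ is $L$-smooth, then $\mathcal E\le C\delta^{1/33}$, where $C$ and $\delta_0$ also depend on $L$.*

*Proof.* By Lemma 3.3, it suffices to bound $\operatorname{osc}v$.

1\. Along any sequence with $\delta\to0$, the maps $v-v(u_0)$, for a fixed $u_0\in\mathbb S$, are uniformly bounded and $\rho$-Lipschitz on $\mathbb S$. By Lemma 3.6, each of their uniform limit points satisfies the assumption of Lemma 3.7, and is therefore constant. So $\operatorname{osc}v\to0$.

2\. If $2k<d$, any two normal spaces share a nonzero vector. By Lemma 3.6, the oscillation of $v$ on $G_\kappa\cap\mathbb S$ is then at most $C(\chi/\kappa)^{1/3}$. For small $\kappa$, Lemma 3.5 applied to $G_{2\kappa}$ shows that each point of $\mathbb S$ is within $C\kappa$ of this set. With $\kappa=\chi^{1/4}$, we obtain

$$\operatorname{osc}v\le C\chi^{1/4}\le C\delta^{1/9}.$$

3\. Take $\kappa=\chi^{1/16}$, so that $(\chi/\kappa)^{1/3}=\kappa^5$. Let $u\in G_\kappa\cap\mathbb S$, and use the graph at $x=x(u)$. We first check that, for $|t|\le\kappa^{9/4}$,

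$$\langle z-y(t),\nu_t(u)\rangle\le-\frac\kappa4|z-y(t)|^2,\qquad z\in M. \tag{3.12}$$

The function $t'\mapsto\langle y(t'),\nu_t(u)\rangle$ has a critical point at $t$, and its Hessian is at most $-\kappa I$ for $|t'|\le\kappa/L$. This proves (3.12) when $|z-x|<\kappa/L$. For the other points $z$, the left-hand side is at most

$$-\kappa|z-x|^2+C|t|^2+C|t|\,|z-y(t)|.$$

Since $|t|\le L\kappa^{5/4}|z-x|$ for these points, (3.12) follows for small $\kappa$.

Thus $\nu_t(u)/|\nu_t(u)|\in G_{\kappa/8}$. By Lemma 3.6, $v$ stays within $C\kappa^5$ of $\phi(t)=v(\nu_t(u))$ on $N_{y(t)}\setminus\{0\}$.

Now let $|t|\le\kappa^3$, and write $t=\sum_js_je_j$ in the basis of (3.11). Orthogonality gives $2\kappa s_j^2\le\langle A_ut,t\rangle\le C\kappa^6$, so $|s_j|\le C\kappa^{5/2}$. We go from 0 to $t$ through the partial sums $t_j=\sum_{i\le j}s_ie_i$. By (3.11) and the bound on third derivatives,

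$$|\nu_{t_j}(q_j)-\nu_{t_{j-1}}(q_j)|\le C|s_j|\,(|t_{j-1}|+|s_j|)\le C\kappa^5.$$

Hence $|\phi(t_j)-\phi(t_{j-1})|\le C\kappa^5$, and $|\phi(t)-\phi(0)|\le C\kappa^5$. By (3.9), every $p\in B(u,\kappa^4)$ is normal at some $y(t)$ with $|t|\le\kappa^3$. We have proved that

$$|v(p)-v(u)|\le C\kappa^5,\qquad u\in G_\kappa\cap\mathbb S,\quad p\in B(u,\kappa^4). \tag{3.13}$$

Let $\tilde v$ be the convolution of $v$ with a standard mollifier supported in $B(0,\kappa^4/2)$. On the annulus $1/2\le|p|\le2$, we have $|\tilde v-v|\le C\kappa^4$ and $|D\tilde v|\le C$. By (3.13) and homogeneity, $|D\tilde v|\le C\kappa$ at the points of the annulus that lie in $G_{2\kappa}$.

Let $u\in\mathbb S$ and $\kappa\le s\le1/2$. By Lemma 3.5, the mean of $|D\tilde v|$ over $B(u,s)$ is at most $C\kappa/s$. By Poincaré's inequality, the mean oscillation of $\tilde v$ on this ball is at most $C\kappa$. Summing over dyadic radii, we find that $v(u)$ is within $C\kappa\log(1/\kappa)$ of the mean of $\tilde v$ over $B(u,1/2)$. Two such means differ by at most $C\kappa$ when their centers are within $1/4$ of each other. Therefore

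$$\operatorname{osc}v\le C\kappa\log(1/\kappa)\le C\delta^{1/33}.\qquad\square$$

### 3.5 Proof of Theorem 3.1

We begin with the support. No $M\in\mathcal M$ lies in a closed ball of radius $\rho$. For an arc, this follows from the distance between the endpoints. For a closed manifold, (2.1) would fail for the inward normal at a point farthest from the center of the ball.

Let $w\in S=M+K$. The connected set $w-M$ meets $K$ and is not contained in it, so it meets $\partial K$. Thus

$$w=x+z_K(u)\quad\text{for some }x\in M,\ u\in\mathbb S. \tag{3.14}$$

On the event in (2.5), we have $|\xi_i-z_K(u)|\le\sqrt{2\rho t}$ by (2.3). Hence $w$ belongs to the support of $X_i$, which is therefore $S$.

Statement 1 follows from Propositions 3.2 and 3.3, since (3.2) holds for every $\delta>0$.

For statement 2, let $K$ be the closed ball of radius $a=\rho/2$ centered at 0. Let $\psi$ be a nonzero spherical harmonic of degree 3, extended to be positively homogeneous of degree 1. For small $\varepsilon>0$, the function $a|p|-\varepsilon\psi(p)$ is the support function of a smooth body $K'$ with radii of curvature $a+O(\varepsilon)$. It satisfies (2.4), so $K'\in\mathcal K$.

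As $\psi$ is odd, $\nabla\psi$ is even. We can therefore define, using either unit normal $u$ at $x$,

$$F(x)=x+\varepsilon\nabla\psi(u),\qquad M'=F(M).$$

We have $\langle\nabla\psi(w)-\nabla\psi(u),u\rangle=O(|w-u|^2)$ on $\mathbb S$. Choose $r_1>r$ not exceeding the reach of $M$. By (2.1) and (2.2), for $x,y\in M$ and $u\in\operatorname{Nor}(x)$,

$$|F(y)-F(x)-(y-x)|\le C\varepsilon|y-x|,\qquad|\langle F(y)-F(x),u\rangle|\le\Big(\frac1{2r_1}+C\varepsilon\Big)|y-x|^2.$$

So, for small $\varepsilon$, $M'$ is a $C^{1,1}$ hypersurface with normal $u$ at $F(x)$. It has diameter at most $D$ and satisfies (2.1). This inequality implies that its reach is at least $r$ (Federer, 1959, Theorem 4.18). Thus $M'\in\mathcal M$.

For both normals $u$ at $x$, we have $F(x)+z_{K'}(u)=x+au$. By convexity, $F(x)+K'$ contains the segment $[x-au,x+au]$. These segments cover $S$, so $S\subset S'$.

Conversely, $S'\subset M\oplus(a+C\varepsilon)$. A point of this set outside $S$ has the form

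$$x+(a+t)u=F(x)+z_{K'}(u)+tu,\qquad 0<t\le C\varepsilon,$$

so it lies outside $S'$ by Lemma 3.1. Hence $S=S'$. It follows that $h_{M'}-h_M=\varepsilon\psi$. This function is not linear, so $M'$ is not a translate of $M$.

Finally, let $Y$, $Y'$ and $\Theta$ be independent and uniform on $M$, $M'$ and $\mathbb S$. Since

$$h_K(u)-\langle z_K(\Theta),u\rangle\le\rho|\Theta-u|^2$$

and $\alpha\ge(d-1)/2$, the pair $(Y,z_K(\Theta))$ satisfies (2.5) for some constant. So does $(Y',z_{K'}(\Theta))$. Let $X$ equal $Y+z_K(\Theta)$ or $Y'+z_{K'}(\Theta)$, each with probability $1/2$.

In the second case, $X\in S$ can be rewritten measurably as a point of $M$ plus a point of $K$. This gives a model on $(M,K)$ that satisfies (2.5) with half the constant. Rewriting the first case instead gives a model on $(M',K')$ with the same $X$. □

### 3.6 Proof of Theorem 3.2

**Lemma 3.8.** *For $n\ge C$, we have $P\big(\Delta_n(M,K)\le C\delta_n\big)\ge1-n^{-2}$.*

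*Proof.* Let $w\in S\oplus\tau$ and $t\in(0,1]$. By Lemma 3.1 and (3.14),

$$w=x+z_K(u)+t'u,\qquad0\le t'\le\tau,$$

where $u\in\operatorname{Nor}(x)$ if $t'>0$. Consider the event in (2.5), with $s=t$ for an arc and $s=\sqrt t$ for a closed manifold. Its probability is at least $ct^{\alpha+m}$.

On this event, $e=X_i-x-z_K(u)$ satisfies $|e|^2\le Ct$. If $t'>0$, it also satisfies $\langle e,u\rangle\ge-Ct$; in the closed case, this uses (2.1) with $-u$. Hence $|X_i-w|^2=|e-t'u|^2\le\tau^2+Ct$, and

$$P(|X_i-w|\le\tau+Ct)\ge ct^{\alpha+m}.$$

Apply this to a $t$-net of $S\oplus\tau$ with at most $Ct^{-d}$ points. Since all observations lie in $S$,

$$P\big(\Delta_n(M,K)>Ct\big)\le Ct^{-d}\exp(-cnt^{\alpha+m}).$$

It remains to take for $t$ a large constant multiple of $\delta_n$. □

On this event, (3.1) and the triangle inequality show that $(M,K)$ and $(\hat M,\hat K)$ satisfy (3.2) with $\delta=C\delta_n$. Statement (a) follows from Proposition 3.2, statements (b) and (c) from Proposition 3.3, and statement (d) from Lemma 3.4. Almost sure convergence follows from the Borel–Cantelli lemma, Proposition 3.2 and the first part of Proposition 3.3. □

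### 3.7 Proof of Proposition 3.1

In this proof, constants do not depend on $c$. Let $\varepsilon>0$ be small.

For arcs, let $M_1$ be a half-circle of radius $2r$. Remove a terminal piece of length $\varepsilon$ to obtain $M_0$, and let $\Psi:M_1\to M_0$ be the nearest point map.

For closed manifolds, let $M_1$ be a $k$-sphere of radius $2r$. Let $\Psi$ add a smooth outward bump of height $\varepsilon$ and width $A\sqrt\varepsilon$, and put $M_0=\Psi(M_1)$. The first and second derivatives of the bump are $O(\sqrt\varepsilon/A)$ and $O(A^{-2})$. The reach is stable under $C^2$-small diffeomorphisms (Federer, 1959, Theorem 4.19), so $M_0\in\mathcal M$ for a large constant $A$.

Let $Y$ be uniform on $M_1$, and set $Y^{(1)}=Y$, $Y^{(0)}=\Psi(Y)$. In both cases,

$$d_H(M_0,M_1)\ge\varepsilon/2,\qquad|Y^{(0)}-Y|\le\varepsilon,\qquad P(Y^{(0)}\ne Y)\le C\varepsilon^m.$$

Moreover, $P(|Y^{(j)}-x|\le s)\ge s^k/C$ for $x\in M_j$ and $s\le1$.

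Let $K$ be the closed ball of radius $\varepsilon$ centered at 0, and let $\Theta$ be uniform on $\mathbb S$ and independent of $Y$. In model $j$, the signal is $Y^{(j)}$. The noise is $\varepsilon\Theta$ on an independent event of probability $\varepsilon^\alpha$, and $Y-Y^{(j)}$ otherwise.

A cap of depth $t\ge2\varepsilon$ is all of $K$. A cap of depth $t<2\varepsilon$ has conditional probability at least

$$\varepsilon^\alpha(t/\varepsilon)^{(d-1)/2}/C\ge t^\alpha/C.$$

So both models satisfy (2.5) when $c$ is small.

In this coupling, the two observations differ with probability at most $C\varepsilon^{\alpha+m}$. Choose $\varepsilon$ such that $Cn\varepsilon^{\alpha+m}=1/2$. The two samples then coincide with probability at least $1/2$. When they do, $\tilde M$ is at distance at least $\varepsilon/4$ from $M_0$ or from $M_1$. Under one of the two models, the error is therefore at least $\varepsilon/4$ with probability at least $1/4$. □
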